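\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf Sharp Conditions for the Coherence of Balanced Directed Networks with Distributed PI Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

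\begin{document}
\maketitle

\begin{abstract}
We study double-integrator networks with stochastic disturbances and noise-free measurements under distributed averaging proportional-integral (DAPI) control. This controller is known to bound the average nodal variance independently of network size when the gains are uniform and all feedback uses one undirected graph. We allow heterogeneous gains and different balanced directed graphs, with the averaging graph dominated by a fixed multiple of the position feedback graph. For classes of such networks defined by bounds on their asymmetry, we prove that the variance is uniformly bounded if and only if two sector angles sum to less than $90^\circ$ and the damping meets an explicit threshold. The bound then covers the whole position covariance matrix, and hence every agent. Under a coverage condition and a strict damping margin, only some agents need to measure their velocity. If the position feedback is undirected and the averaging weights have bounded sums, any bounded constant transmission delays in the averaging are tolerated. For filtered proportional-derivative control with undirected position feedback, we obtain the best possible covariance bound.
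\end{abstract}

\section{Introduction}
A network of agents is called \emph{coherent} if random disturbances do not drive the agents far apart, however large the network is. Bamieh et al.~\cite{BJMP} showed that proportional consensus protocols on low-dimensional lattices fail in this respect unless the agents measure both their positions and their velocities in a global frame. Tegling and Sandberg~\cite{TS17} showed that one of these measurements suffices if the controller is dynamic. Their distributed averaging PI (DAPI) and filtered distributed PD (F-DPD) controllers bound the variance, averaged over the agents, uniformly in the network size.

The proof in~\cite{TS17} splits the closed loop into scalar modes. It needs identical gains, a sensor at every agent, and feedback matrices that are multiples of one symmetric Laplacian. The same assumptions are used for a frequency metric in~\cite{ATSJ}. In~\cite{TMSB,TS19} the layers may differ, but they are spatially invariant on a torus and so still commute. For directed graphs, the performance of static feedback is evaluated in~\cite{OMG}, and~\cite{TBS} shows that asymmetry can destabilize a growing network. Matrix phases give stability conditions for heterogeneous directed networks~\cite{WCQ,KNH}, and the stability of averaging integral control under delays is treated in~\cite{SDF}. Stability does not settle coherence, however, since the slowest closed-loop poles approach the origin as a sparse network grows. The effects of asymmetry and delays on coherence are listed as open in~\cite{TS17}.

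Our main result, Theorem~\ref{thm:main}, determines how much asymmetry DAPI control tolerates. We consider the class of all networks whose Laplacians have numerical ranges in given regions, and whose averaging layer is at most a fixed multiple as strong as the position layer. These Laplacians are balanced, but they need not be normal or commute. The class is uniformly coherent if and only if two explicit inequalities hold. We then bound the largest eigenvalue of the position covariance, where~\cite{TS17} bounds an average. The same proof method handles sparse velocity sensing and, for undirected position feedback, delayed averaging. Measurements are noise-free, as in~\cite{TS17}; measurement noise is known to destroy the uniform bound~\cite{TS19}.

Several ingredients are borrowed. Adding sector angles to prove stability is the small phase principle, as used in~\cite{WCQ,KNH}. Our damping threshold is a numerical range version of the parabolic eigenvalue conditions known from second-order consensus, cf.~\cite{YCC}. The splitting in Step~3 of the main proof is a standard device from interpolation theory and fractional powers of operators, cf.~\cite{Kato}. The contribution here is a variance estimate that is independent of the dimension and the spectral gap, and that holds throughout the admissible parameter range.

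Section~\ref{sec:prel} sets up the model, and Section~\ref{sec:lim} exhibits two obstructions to coherence. Section~\ref{sec:main} shows that they are the only ones, and also treats PD control. Sparse sensing and delays are the subject of Section~\ref{sec:design}. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prel}
\subsection{Notation}
The Laplacian $L$ of a directed graph with weights $l_{ij}\ge0$ acts by $(Lx)_i=\sum_j l_{ij}(x_i-x_j)$. It is \emph{balanced} if $\one^TL=0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\preceq$ for the semidefinite order, and $M_s=(M+M^T)/2$. A real matrix $M$ is \emph{$a$-sectorial} if $M_s\succeq0$ and
\[
|\im x^*Mx|\le a\,x^*M_sx\qquad\text{for all complex }x.
\]
Its numerical range then lies in a sector of half-angle $\arctan a$. Such a matrix has the form $M_s^{1/2}(I+\ii K)M_s^{1/2}$ with $K$ Hermitian and $\|K\|\le a$, so
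\begin{equation}\label{eq:cs}
|y^*Mx|^2\le(1+a^2)(y^*M_sy)(x^*M_sx).
\end{equation}
A sectorial Laplacian is balanced, because $\one^TL_s\one=0$ forces $L_s\one=0$. For functions of frequency we put $\av{\varphi}=\frac1\pi\int_0^\infty\varphi(\omega)\,d\omega$.

\subsection{Problem set-up}
There are $N$ agents with dynamics $\dot x_i=v_i$, $\dot v_i=u_i+w_i$, where the $w_i$ are independent white noises of unit intensity. The agents in a nonempty set $\cS$ measure their own velocity and apply the DAPI law
\begin{equation}\label{eq:dapi}
\begin{aligned}
u_i&=-\sum_j f_{ij}(x_i-x_j)-\sum_j g_{ij}(v_i-v_j)-g_{0,i}v_i+z_i,\\
k_i^{-1}\dot z_i&=-v_i-\sum_{j\in\cS}c_{ij}(z_i-z_j).
\end{aligned}
\end{equation}
The other agents use only the two sums in $u_i$. All gains are nonnegative, and $k_i>0$. The network is \emph{fully sensed} if $\cS$ contains every agent.

Let $F,G,C$ be the Laplacians with weights $f_{ij},g_{ij},c_{ij}$. The graphs of $F$ and $C$ are always assumed to be strongly connected. Let $E$ consist of the columns of $I$ indexed by $\cS$, and put $D=G+E\diag(g_{0,i})E^T$ and $T=\diag(1/k_i)$. The closed loop is
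\begin{equation}\label{eq:loop}
\dot x=v,\qquad \dot v=-Fx-Dv+Ez+w,\qquad T\dot z=-E^Tv-Cz.
\end{equation}
Its transfer matrix from $w$ to $x$ is $H=Z^{-1}$, where
\begin{equation}\label{eq:Z}
Z(s)=s^2I+sD+F+sE(sT+C)^{-1}E^T.
\end{equation}
We call~\eqref{eq:loop} \emph{stable} if it has a simple eigenvalue at zero, corresponding to a common translation, and all other eigenvalues have negative real part.

The following assumptions involve constants $a,\rho,d,k,\kappa,\mu>0$ and $b\ge0$.

\begin{ass}[Asymmetry and damping]\label{a1}
The matrix $F$ is $a$-sectorial, the matrices $C$ and $D-dI$ are $b$-sectorial, and
\begin{equation}\label{eq:parab}
(\im x^*Fx)^2\le\rho\,|x|^2\,x^*F_sx\qquad\text{for all }x\in\mathbb C^N.
\end{equation}
\end{ass}

\begin{ass}[Integral and averaging gains]\label{a2}
All $k_i\ge k$, and $EC_sE^T\preceq\kappa F_s$.
\end{ass}

\begin{ass}[Sensor coverage]\label{a3}
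$F_s+EE^T\succeq\mu I$.
\end{ass}

A symmetric $F$ meets its conditions in Assumption~\ref{a1} for all $a,\rho>0$. In a fully sensed network, Assumption~\ref{a3} holds with $\mu=1$, and the condition on $D$ holds whenever $G$ is $b$-sectorial and all $g_{0,i}\ge d$.

\begin{example}[Proportional gains]\label{ex:prop}
After rescaling the integral state, the model of~\cite{TS17} is the fully sensed case with $F=fL$, $G=gL$, $C=(c/K_I)L$, $g_{0,i}=g_0$ and $k_i=K_I$, where $L=L^T$. The assumptions hold with $b=0$, $d=g_0$, $k=K_I$ and $\kappa=c/(K_If)$. The bound proved in~\cite{TS17} for the average variance is $(f+cg_0)/(2K_Ifg_0)$. In our parameters it reads
\begin{equation}\label{eq:B}
B=\frac12\Big(\frac1{kd}+\kappa\Big).
\end{equation}
\end{example}

\begin{example}[Ring formation]\label{ex:ring}
Let $N\ge3$ vehicles on a ring weight their two neighbors unequally:
\[
(L_\alpha x)_i=\tfrac{1+\alpha}2(x_i-x_{i-1})+\tfrac{1-\alpha}2(x_i-x_{i+1}),\qquad 0\le\alpha\le1.
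\]
This matrix is circulant, with symmetric part $L_0$. Its numerical range is the convex hull of its eigenvalues $1-\cos\theta+\ii\alpha\sin\theta$, $\theta\in\frac{2\pi}N\mathbb Z$. Sectors and parabolic regions are convex. Hence $fL_\alpha$ is $\alpha\cot(\pi/N)$-sectorial for $f>0$, and satisfies~\eqref{eq:parab} with $\rho=f\alpha^2(1+\cos\frac{2\pi}N)$.
\end{example}

\subsection{Performance metrics}
Start the system at rest. The covariance $\Sigma(t)=\mathbb E\{x(t)x(t)^T\}$ is then nondecreasing, so the limits
\[
V_N=\lim_{t\to\infty}\frac1N\operatorname{tr}\Big[\Big(I-\frac1N\one\one^T\Big)\Sigma(t)\Big],\qquad W_N=\lim_{t\to\infty}\|\Sigma(t)\|
\]
exist in $[0,\infty]$. The first is the metric of~\cite{BJMP,TS17}. The second satisfies $V_N\le W_N$, and it bounds the variance of each agent and of each normalized collective mode. If $H\in\mathcal H_2$, then $\Sigma(t)$ has a limit $\Sigma$, and Parseval's identity gives
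\begin{equation}\label{eq:parseval}
r^T\Sigma r=\av{|H(\ii\omega)^Tr|^2},\qquad r\in\mathbb R^N.
\end{equation}

We will use some classical integral identities. Let $h$ be a stable real rational function with $s^2h(s)\to1$ as $s\to\infty$, and write $h(\ii\omega)=R-\ii J$ with $R,J$ real. Poisson's formula for $h(s)$ and $sh(s)$ gives
\begin{equation}\label{eq:poisson}
\Big\langle\frac{2tR}{t^2+\omega^2}\Big\rangle=\Big\langle\frac{2\omega J}{t^2+\omega^2}\Big\rangle=h(t),\qquad t>0.
\end{equation}
The limits $t\to\infty$ and $t\to0$ yield, by dominated convergence,
\begin{equation}\label{eq:sum}
\av{R}=0,\qquad\av{\omega J}=\tfrac12,\qquad\av{J/\omega}=\tfrac12h(0).
\end{equation}

\section{Limitations due to asymmetry}\label{sec:lim}
On directed graphs DAPI control can fail in two ways, and nearest-neighbor rings show both.

\begin{lemma}\label{lem:ring}
Fix $a,\rho,d,k,\kappa>0$ and $b\ge0$. Consider fully sensed rings with $G=0$, $g_{0,i}=d$ and $k_i=k$.
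\begin{enumerate}
\item[(a)] Let $ab\ge1$, $F=L_{a\tan(\pi/N)}$ and $C=\kappa L_{b\tan(\pi/N)}$. Then Assumptions~\ref{a1}--\ref{a2} hold for large $N$, and $\liminf_{N\to\infty}V_N/N>0$. If $ab>1$, then $V_N=\infty$ for large $N$.
\item[(b)] If $\rho>d^2$, then for every $N\ge3$ there is such a ring that satisfies Assumptions~\ref{a1}--\ref{a2} and has $V_N=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\ell=1-\cos(2\pi/N)$, and let $\hat f,\hat c$ be the eigenvalues of $F,C$ at $\theta=2\pi/N$. This Fourier mode is orthogonal to $\one$. So $NV_N$ is at least the squared $L^2$ norm of the impulse response of
\[
h_1(s)=\frac{s+k\hat c}{(s^2+ds+\hat f)(s+k\hat c)+ks}.
\]

(a) The assumptions follow from Example~\ref{ex:ring}, and $\hat f=\ell(1+\ii a)$, $\hat c=\kappa\ell(1+\ii b)$. As $\ell\to0$, the denominator tends to $s(s^2+ds+k)$. By the implicit function theorem, it has a simple root
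\[
s_0=-\hat f\hat c+O(\ell^3),\qquad \re s_0=\kappa(ab-1)\ell^2+O(\ell^3).
\]
The residue of $h_1$ at $s_0$ is $\hat c+O(\ell^2)\ne0$. The rest of the partial fraction expansion has bounded $\mathcal H_2$ norm, since its numerator has bounded coefficients and its denominator tends to $s^2+ds+k$. If $\re s_0\ge0$, then $V_N=\infty$; this happens for large $N$ when $ab>1$. If $ab=1$ and $\re s_0<0$, the term with pole $s_0$ has squared norm $|\hat c+O(\ell^2)|^2/(2|\re s_0|)$. This is at least a constant times $1/\ell$, which is of order $N^2$.

(b) Take $C=L_0$ and $F=fL_\alpha$ with $f\alpha^2(1+\cos\frac{2\pi}N)=\rho$, and let $\alpha\to0$. The assumptions hold for small $\alpha$, and $\hat f=\xi+\ii\sqrt{\rho\xi}$ with $\xi=f\ell\to\infty$. Uniformly for bounded complex $\sigma$,
\[
1/h_1(\sigma-\ii\sqrt\xi)=-\ii\sqrt\xi\,(2\sigma+d-\sqrt\rho)+O(1).
\]
By Rouch\'e's theorem, $h_1$ has a pole whose real part tends to $(\sqrt\rho-d)/2>0$.
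\end{proof}

The slow pole in (a) is governed by the product $\hat f\hat c$, so the angles of the two layers add. The failure occurs even though the two weights on each link differ by only $O(1/N)$.

\section{Distributed PI and PD control}\label{sec:main}
\subsection{Absolute $v$-feedback: Distributed PI control}
We now show that no other obstruction arises from non-normality, from heterogeneous gains, or from using different graphs in different layers.

\begin{proposition}\label{prop:main}
Let Assumptions~\ref{a1}--\ref{a3} hold with $ab<1$. Suppose that $\rho<d^2$, or that $\rho=d^2$ and the network is fully sensed. Then~\eqref{eq:loop} is stable, and $W_N$ is bounded by a constant that depends only on $a,b,\rho,d,k,\kappa,\mu$.
\end{proposition}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

Together with Lemma~\ref{lem:ring}, this gives the main result.

\begin{theorem}\label{thm:main}
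Fix $a,\rho,d,k,\kappa>0$ and $b\ge0$. Over the class of all fully sensed networks~\eqref{eq:loop}, of all sizes, that satisfy Assumptions~\ref{a1}--\ref{a2}, the following are equivalent:
\begin{enumerate}
\item[(i)] $ab<1$ and $\rho\le d^2$;
\item[(ii)] every network is stable and $\sup W_N<\infty$;
\item[(iii)] $\sup V_N<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:main} with $\mu=1$ shows that (i) implies (ii). Since $V_N\le W_N$, (ii) implies (iii). If (i) fails, then (iii) fails by Lemma~\ref{lem:ring}.
\end{proof}

The inequality $ab<1$ says that $\arctan a+\arctan b<\pi/2$. Condition (i) involves neither $k$ nor $\kappa$, so no choice of these two positive constants moves the thresholds. The theorem concerns the worst case over a class; an individual network may perform well although (i) fails.

Condition (i) can be checked on the graphs, using decompositions into short cycles as for centered random walks~\cite{Mathieu}. An undirected edge counts as a cycle of length two.

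\begin{corollary}
Consider fully sensed networks that satisfy Assumption~\ref{a2}, with $g_{0,i}\ge d$ and $\sum_jf_{ij}\le d^2/2$ for all $i$. Let $F$ be a nonnegative combination of Laplacians of directed cycles of length at most $m$. Let $G$ and $C$ be such combinations with length at most $n$, where $m,n\ge2$. If
\[
\frac1m+\frac1n>\frac12,
\]
then $W_N$ is bounded in terms of $m,n,d,k,\kappa$ alone.
\end{corollary}
\begin{proof}
By Example~\ref{ex:ring} with $\alpha=1$, a cycle of length at most $m$ is $\cot(\pi/m)$-sectorial. This property passes to nonnegative combinations. The hypothesis gives $\cot(\pi/m)\cot(\pi/n)<1$, so we can choose $a>0$ and $b$ with $ab<1$. Put $\Delta=d^2/2$. The matrix $\Delta I-F$ is nonnegative with all row and column sums equal to $\Delta$, so its norm is at most $\Delta$. Each point $\lambda$ in the numerical range of $F$ therefore satisfies $|\lambda-\Delta|\le\Delta$, and so $(\im\lambda)^2\le d^2\re\lambda$. Apply Theorem~\ref{thm:main} with $\rho=d^2$.
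\end{proof}

For undirected layers we can determine the worst case up to a universal factor.

\begin{proposition}\label{prop:five}
Over all fully sensed networks with symmetric $F,G,C$ that satisfy $g_{0,i}\ge d$ and Assumption~\ref{a2},
\[
B\le\sup W_N\le5B,
\]
where $B$ is given by~\eqref{eq:B}.
\end{proposition}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\subsection{Absolute $x$-feedback: Distributed PD control}
If every agent measures its position instead, the F-DPD law with heterogeneous gains is
\begin{equation}\label{eq:pd}
u_i=-(Fx)_i-(Gv)_i-f_{0,i}x_i+z_i,\qquad\tau_i\dot z_i=-z_i-K_{D,i}\dot x_i.
\end{equation}
Here the constant that bounds $V_N$ in~\cite{TS17} also bounds $W_N$, under weaker assumptions.

\begin{proposition}
In~\eqref{eq:pd}, let $F$ be symmetric and $G$ balanced. Let $f_{0,i}\ge f_0>0$, $K_{D,i}\ge K_D>0$ and $0<\tau_i\le\tau$, and put $F_0=\diag(f_{0,i})$. Then
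\[
\Sigma\preceq\frac{(F+F_0)^{-1}+\tau^2I}{2K_D},\qquad W_N\le\frac{1+\tau^2f_0}{2f_0K_D}.
\]
Both are equalities if $G=0$ and $f_{0,i}=f_0$, $K_{D,i}=K_D$, $\tau_i=\tau$ for all $i$.
\end{proposition}
\begin{proof}
Now $Z(s)=s^2I+sG+F+F_0+s\diag\big(K_{D,i}/(1+\tau_is)\big)$. We have $Z(0)\succ0$, and $Z(s)/s$ has positive definite Hermitian part for $\re s\ge0$, $s\ne0$. So $H$ is stable. Transposing $H$ replaces $G$ by $G^T$, which is again a balanced Laplacian, so we may use $H$ in place of $H^T$ in~\eqref{eq:parseval}.

For a real unit vector $r$, put $x=H(\ii\omega)r$ and $h=r^THr$. Then $x^*Z(\ii\omega)x=R+\ii J$. Since $G_s\succeq0$,
\[
J\ge\frac{\omega K_D}{1+\tau^2\omega^2}|x|^2.
\]
By~\eqref{eq:sum}, $K_D\av{|x|^2}\le\av{J/\omega}+\tau^2\av{\omega J}=\frac12(h(0)+\tau^2)$, which is the first bound. The second follows from $F+F_0\succeq f_0I$. In the stated special case every step is an equality, since $F\one=0$.
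\end{proof}

\section{Controller design with limited sensing and communication}\label{sec:design}
\subsection{Placement of velocity sensors}
Proposition~\ref{prop:main} does not require a sensor at every agent. On graphs of bounded degree, it is enough to have one nearby.

\begin{corollary}\label{cor:sparse}
Let $L$ be the Laplacian of a connected, unweighted, undirected graph with degrees at most $\Delta$, and let every agent be within $m$ hops of $\cS$. Take $F=fL$, $G=gL$, $g_{0,i}=g_0$ and $k_i=k$. Set $c_{ij}=c$ if $i,j\in\cS$ are within $2m+1$ hops of each other, and $c_{ij}=0$ otherwise. For any $f,g,g_0,k,c>0$, $W_N$ is bounded in terms of these gains, $\Delta$ and $m$ alone.
\end{corollary}
\begin{proof}
Join each agent to a nearest sensor by a shortest path. The sensors assigned to adjacent agents are within $2m+1$ hops of each other, so the graph of $C$ is connected.

We use the path comparison method of~\cite{DSC}. By Cauchy--Schwarz, $|x_i|^2$ is at most $m+1$ times the sum of the squared value at its sensor and the squared differences along its path. The number of paths that use a given edge or sensor is bounded in terms of $\Delta$ and $m$. Summing over $i$ gives $L+EE^T\succeq\mu_0I$ with $\mu_0=\mu_0(\Delta,m)>0$. Routing each averaging link along a shortest path gives $ECE^T\preceq\kappa F$ in the same way, with $\kappa$ depending on $\Delta,m,c/f$. Apply Proposition~\ref{prop:main} with $\mu=\min(f,1)\mu_0$, $d=\min(g,g_0)\mu_0$, $a=1$, $b=0$ and $\rho=d^2/2$.
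\end{proof}

A vehicle string is thus coherent with one speedometer per $2m+1$ vehicles, for any fixed $m$.

\begin{rem}
Assumption~\ref{a3} is necessary for bounded $W_N$ in undirected networks with bounded gains. Suppose $\|D\|\le\bar d$ and $k_i\le\bar k$ with $\bar k\ge1$, and let $t>0$ be the least eigenvalue of $F+EE^T$. By~\eqref{eq:Z},
\[
0\prec Z(t)\preceq(t^2+t\bar d)I+\bar k(F+EE^T).
\]
Cauchy--Schwarz in the Laplace integral gives $W_N\ge2t\|H(t)\|^2\ge2t^{-1}(t+\bar d+\bar k)^{-2}$. This diverges as $t\to0$.
\end{rem}

\subsection{Impact of delays in the averaging filter}
Suppose that the integral states are received with constant delays, so that the second line of~\eqref{eq:dapi} becomes
\begin{equation}\label{eq:delay}
k_i^{-1}\dot z_i(t)=-v_i(t)-\sum_{j\in\cS}c_{ij}\big(z_i(t)-z_j(t-\tau_{ij})\big).
\end{equation}
On balanced graphs such coupling remains passive~\cite{CS}. It also preserves coherence.

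\begin{proposition}\label{prop:delay}
Let $F$ be symmetric, and let Assumptions~\ref{a1}--\ref{a3} hold for the delay-free matrices. Suppose $0\le\tau_{ij}\le\bar\tau$ and $\sum_jc_{ij}\le\bar c$ for all $i,j$. Then, under~\eqref{eq:delay}, $W_N$ is bounded by a constant that depends only on $b,d,k,\kappa,\mu,\bar\tau,\bar c$.
\end{proposition}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

The delays need not be small, and they may differ between the two directions of a link.

\section{Conclusions}
The scalability of DAPI control does not rest on the modal decomposition by which it was first established. When the averaging layer is dominated by the position layer, uniform coherence over a class of fully sensed balanced networks is decided by the inequalities $ab<1$ and $\rho\le d^2$. It then holds for every agent and every collective mode. Under the conditions of Section~\ref{sec:design}, it also survives sparse sensing and delayed averaging.

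Our results do not cover unbalanced position or averaging graphs, time-varying links, or delays combined with directed position feedback. We also do not know whether the factor $5$ in Proposition~\ref{prop:five} can be replaced by $1$.

\section*{Appendix}
\subsection*{Proof of Proposition~\ref{prop:main}}
We write $\lesssim$ for an inequality up to a factor that depends only on $a,b,\rho,d,k,\kappa,\mu$. Put $\beta=\sqrt{1+b^2}$ and $\Omega=d/(2a)$. Transposing $F,D,C$ transposes $H$ and preserves the assumptions. The proof uses no property of $D$ beyond Assumption~\ref{a1}. By~\eqref{eq:parseval}, it is therefore enough to prove stability and to bound $\av{|Hr|^2}$ for real unit vectors $r$.

\medskip\noindent\emph{Step 1: Estimates at a fixed frequency.}
Let $\omega>0$. If $q^*(\ii\omega T+C)q=0$, then $q^*C_sq=0$, so $q^*Cq=0$ by sectoriality, and so $q=0$. Hence each $x\in\mathbb C^N$ determines a unique $q$ with
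\begin{equation}\label{eq:q}
E^Tx=\ii\omega Tq+Cq.
\end{equation}
Define the nonnegative quantities
\[
X=|x|^2,\quad P=x^*F_sx,\quad Q=q^*C_sq,\quad U=\omega^2q^*Tq,\quad\cE=P+U+\omega Q.
\]
Since $T^2\preceq T/k$, we have $|\omega Tq|^2\le U/k$. By~\eqref{eq:Z} and~\eqref{eq:q}, the number $\zeta=x^*Z(\ii\omega)x$ is
\begin{equation}\label{eq:zeta}
\zeta=(\ii\omega d-\omega^2)X+x^*Fx+U+\ii\omega\big[x^*(D-dI)x+\overline{q^*Cq}\,\big].
\end{equation}
Let $Y$ be $\omega$ times the real part of the bracket, and let $\phi=\im x^*Fx$. Assumption~\ref{a1} gives $Y\ge\omega Q$, $|\phi|\le\min(aP,\sqrt{\rho PX})$ and
\begin{equation}\label{eq:reim}
\re\zeta\ge P+U-\omega^2X-bY,\qquad\im\zeta=\omega dX+Y+\phi.
\end{equation}

For $\omega\le\Omega$ it follows that
\[
\im\zeta+a\re\zeta\ge(1-ab)Y+aU+\tfrac12\omega dX.
\]
Thus $Y+U+\omega X\lesssim|\zeta|$. The first inequality in~\eqref{eq:reim} then bounds $P$, and we obtain
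\begin{equation}\label{eq:low}
\cE+\omega X\lesssim|\zeta|\qquad(\omega\le\Omega).
\end{equation}

For any $\omega$, put $\Theta=\omega\im\zeta+\frac d2\re\zeta$ and $\delta=|\sqrt P-\omega\sqrt X|$. If $\omega\ge\Omega$, then $db/2\le ab\omega$, and~\eqref{eq:reim} gives
\begin{equation}\label{eq:theta}
\Theta\ge(1-ab)\omega^2Q+\frac d2U+\frac{\sqrt\rho}2\delta^2+\frac{d-\sqrt\rho}2(P+\omega^2X).
\end{equation}
We claim that
\begin{equation}\label{eq:high}
X\lesssim\Theta\qquad(\omega\ge\Omega).
\end{equation}
This is immediate if $\rho<d^2$. Otherwise $E=I$. Multiplying~\eqref{eq:q} by $x^*$, and using~\eqref{eq:cs} and Assumption~\ref{a2}, we get
\begin{equation}\label{eq:X}
X\le\sqrt{XU/k}+\beta\sqrt{\kappa PQ}.
\end{equation}
By~\eqref{eq:theta}, each of $U$, $\omega^2Q$, $Q$ and $\delta^2$ is $\lesssim\Theta$. Inserting $\sqrt P\le\omega\sqrt X+\delta$ in~\eqref{eq:X} gives $X\lesssim\sqrt{X\Theta}+\Theta$, which proves~\eqref{eq:high}.

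\medskip\noindent\emph{Step 2: Stability.}
If $sT+C$ is invertible, then $s$ is an eigenvalue of~\eqref{eq:loop} exactly when $Z(s)$ is singular. So~\eqref{eq:low} and~\eqref{eq:high} exclude nonzero imaginary eigenvalues.

An equilibrium has $v=0$, $Cz=0$ and $Fx=Ez$. Thus $z$ is a multiple of $\one$, and $\one^TF=0$ forces $z=0$. The kernel is therefore spanned by $(\one,0,0)$. The quantity $\one^T(E^Tx+Tz)$ is conserved and does not vanish on this vector. Hence zero is algebraically simple.

Now replace each $M\in\{F,D,C\}$ by $M_s+\epsilon(M-M_s)$, $0\le\epsilon\le1$. The assumptions are preserved, and $F,C$ remain Laplacians of strongly connected graphs. So for every $\epsilon$, the only eigenvalue on the imaginary axis is the simple one at zero. At $\epsilon=0$, the Hermitian part of $Z(s)/s$ is at least $dI$ for $\re s>0$, so no eigenvalue has positive real part. By continuity of the eigenvalues, the system is stable at $\epsilon=1$. The input does not change the conserved quantity, so $H$ has no pole at zero, and $H\in\mathcal H_2$.

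\medskip\noindent\emph{Step 3: A dual estimate.}
Define
\[
\Psi=C_s(\omega I+C_s^2)^{-1},\qquad M=E^T(F_s+EE^T)^{-1},\qquad\Phi=I+M^T\Psi M.
\]
We claim that, for all $x,r\in\mathbb C^N$,
\begin{equation}\label{eq:dual}
|r^*x|^2\lesssim\cE\;r^*\Phi r.
\end{equation}
Let $y=(F_s+EE^T)^{-1}r$ and $p=E^Ty=Mr$. Assumption~\ref{a3} gives $y^*F_sy+|p|^2\le|r|^2/\mu$; in particular $\|M\|^2\le1/\mu$. Split
\[
p=p_1+C_sp_2,\qquad p_1=\omega(\omega I+C_s^2)^{-1}p,\qquad p_2=\Psi p.
\]
Diagonalizing $C_s$ shows that $|p_1|\le|p|$ and $\omega^{-1}p_1^*C_sp_1+p_2^*C_sp_2=p^*\Psi p$. By~\eqref{eq:q},
\[
r^*x=y^*F_sx+\ii\omega p_1^*Tq+p_1^*Cq+p_2^*C_sE^Tx.
\]
By~\eqref{eq:cs} and Assumption~\ref{a2}, the squared moduli of these four terms are at most
\[
\frac{|r|^2P}{\mu},\qquad\frac{|r|^2U}{k\mu},\qquad\beta^2(p^*\Psi p)\,\omega Q,\qquad\kappa(p^*\Psi p)P,
\]
respectively. This proves~\eqref{eq:dual}.

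For every $\lambda\ge0$ we have
\[
\frac\lambda{\omega+\lambda^2}\le\frac1{2\sqrt\omega},\qquad\int_0^\infty\frac{\lambda}{\omega+\lambda^2}\frac{d\omega}{\sqrt\omega}\le\pi.
\]
Since $M$ does not depend on $\omega$, it follows that
\begin{equation}\label{eq:Phi}
\|\Phi\|\lesssim\omega^{-1/2}\quad(\omega\le\Omega),\qquad\int_0^\Omega\Phi\,\frac{d\omega}{\sqrt\omega}\preceq\Big(2\sqrt\Omega+\frac\pi\mu\Big)I.
\end{equation}

\medskip\noindent\emph{Step 4: Integration.}
Fix a real unit vector $r$. Take $x=H(\ii\omega)r$ and $h=r^THr$, so that $\zeta=x^*r=R+\ii J$.

Let $\omega\le\Omega$. By~\eqref{eq:dual} and~\eqref{eq:low}, $|\zeta|^2\lesssim|\zeta|\,r^T\Phi r$. Hence $\cE\lesssim|\zeta|\lesssim r^T\Phi r$. Applying~\eqref{eq:dual} again, with $x$ in place of $r$, gives $X\lesssim\|\Phi\|\cE\lesssim\omega^{-1/2}r^T\Phi r$. By~\eqref{eq:Phi},
\begin{equation}\label{eq:lowint}
\int_0^\Omega X\,d\omega\lesssim1,\qquad\int_0^\Omega|\zeta|\,d\omega\lesssim1.
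\end{equation}
Next, $\Theta=\omega J+\frac d2R$, so $\int_0^\infty\Theta\,d\omega=\pi/2$ by~\eqref{eq:sum}. From~\eqref{eq:high} and~\eqref{eq:lowint},
\[
\int_\Omega^\infty X\,d\omega\lesssim\int_\Omega^\infty\Theta\,d\omega\le\frac\pi2+\Big(\Omega+\frac d2\Big)\int_0^\Omega|\zeta|\,d\omega\lesssim1.
\]
Thus $\av{|Hr|^2}=\av X\lesssim1$. \qed

\subsection*{Proof of Proposition~\ref{prop:five}}
For the lower bound, take the ring of Lemma~\ref{lem:ring} with $F=L_0$ and $C=\kappa L_0$. The denominator of $h_1$ is $s^3+a_2s^2+a_1s+a_0$, with $a_0=k\kappa\ell^2$ and $(a_2,a_1)\to(d,k)$ as $N\to\infty$. The standard formula for third-order systems gives
\[
W_N\ge\|h_1\|_{\mathcal H_2}^2=\frac{1+k\kappa a_2}{2(a_1a_2-a_0)}\to B.
\]

For the upper bound, Proposition~\ref{prop:main} applies with $b=0$ and small $\rho$, so $H$ is stable. Keep the notation of Step~4, and put $\sigma=\av X$, $e_1=\av U$ and $e_2=\av{\omega^2Q}$. By symmetry,~\eqref{eq:zeta} gives
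\begin{equation}\label{eq:sym}
R=P+U-\omega^2X,\qquad J\ge\omega(dX+Q).
\end{equation}
From $\av R=0$ we get $e_1\le\av{\omega^2X}$. Then $\av{\omega J}=\frac12$ gives
\begin{equation}\label{eq:energy}
de_1+e_2\le\tfrac12.
\end{equation}

We first bound $m=\frac1\pi\int_0^\infty t^{-1/2}h(t)\,dt$. For real $t>0$,
\[
Z(t)\succeq tdI+C/\kappa+(I/k+C/t)^{-1}\succ0,
\]
so $h(t)>0$. The middle expression is a function of $C$. For $A>0$, the map $y\mapsto y/(1+Ay)$ is subadditive on $[0,\infty)$. At an eigenvalue $\lambda$ of $C$ we therefore have
\[
\frac1{td+\lambda/\kappa+(1/k+\lambda/t)^{-1}}\le\frac1{td+k}+\frac\lambda{t+\lambda^2/\kappa}.
\]
Since $\frac1\pi\int_0^\infty t^{-1/2}(t+y)^{-1}dt=y^{-1/2}$ for $y>0$, we obtain
\begin{equation}\label{eq:m}
m\le(kd)^{-1/2}+\sqrt\kappa.
\end{equation}

Next we bound $\av{\sqrt{PQ}}$. For $\gamma>0$, let $\varphi(\omega)=1/(\omega^2+\gamma\sqrt\omega)$. Integrating the identity for $J$ in~\eqref{eq:poisson} against $t^{-1/2}dt/\pi$ gives $\av{\omega^{-1/2}J}=m/\sqrt2$. Hence, by~\eqref{eq:sym},
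\[
\av{Q/\varphi}\le e_2+\gamma m/\sqrt2.
\]
The function $1/(y+\gamma y^{1/4})$ is analytic off $(-\infty,0]$. It is $O(|y|^{-1/4})$ at zero and $O(|y|^{-1})$ at infinity. Cauchy's formula on a keyhole contour, evaluated at $y=\omega^2$, gives
\[
\varphi(\omega)=\frac1\pi\int_0^\infty\frac{2t\,\nu(t)}{t^2+\omega^2}\,dt,\qquad
\nu(t)=-\im\frac1{-t^2+\gamma e^{\ii\pi/4}\sqrt t}\in\Big[0,\frac{\sqrt2}{\gamma\sqrt t}\Big].
\]
As $R$ is bounded and $\varphi$ is integrable, Fubini's theorem and~\eqref{eq:poisson} give $\av{\varphi R}=\frac1\pi\int_0^\infty\nu h\,dt\le\sqrt2\,m/\gamma$. Using~\eqref{eq:sym} and $\omega^2\varphi\le1$, we get
\[
\av{\varphi P}\le\sigma+\sqrt2\,m/\gamma.
\]
Cauchy--Schwarz and minimization over $\gamma$ now yield $\av{\sqrt{PQ}}\le\sqrt{\sigma e_2}+m$.

Finally,~\eqref{eq:X} holds at every frequency, here with $\beta=1$. Integrating it and using~\eqref{eq:energy} and~\eqref{eq:m} gives
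\[
\sigma\le\sqrt\sigma\big(\sqrt{e_1/k}+\sqrt{\kappa e_2}\big)+\sqrt\kappa\,m\le\sqrt{\sigma B}+\kappa+\sqrt{\frac\kappa{kd}}\le\sqrt{\sigma B}+\frac52B.
\]
The last step uses $\sqrt{\kappa/(kd)}\le\kappa/4+1/(kd)$. Therefore $\sigma\le\frac14(1+\sqrt{11})^2B<5B$. \qed

\subsection*{Proof of Proposition~\ref{prop:delay}}
Since $F$ is symmetric, we may take $a=1/(1+b)$ and $\rho=d^2/2$. Implied constants may now also depend on $\bar\tau$ and $\bar c$. In~\eqref{eq:Z}, $C$ is replaced by
\[
\tilde C(s)=\diag\Big(\sum_jc_{ij}\Big)-\big[c_{ij}e^{-s\tau_{ij}}\big].
\]
Because $C$ is balanced, transposition preserves the hypotheses. Balance and $2|q_iq_j|\le|q_i|^2+|q_j|^2$ also give $\re q^*\tilde C(s)q\ge0$ for $\re s\ge0$. The Hermitian part of $Z(s)/s$ is therefore at least $dI$ for $\re s>0$. So $H$ is analytic there, and
\begin{equation}\label{eq:passive}
\|sH(s)\|\le1/d.
\end{equation}

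Let $\omega\le\Omega$ lie outside the discrete set where $\ii\omega T+\tilde C(\ii\omega)$ or $Z(\ii\omega)$ is singular. Define $q$ by $E^Tx=(\ii\omega T+\tilde C(\ii\omega))q$. Put $\theta_i=\sum_jc_{ij}\tau_{ij}$ and $\hat T=T+\diag(\theta_i)$, so that $\|\hat T\|\le1/k+\bar c\bar\tau$. With $\varepsilon_{ij}=1-e^{-\ii\omega\tau_{ij}}$,
\[
E^Tx=\ii\omega\hat Tq+Cq+\eta,\qquad
\eta_i=\sum_jc_{ij}\big[\varepsilon_{ij}(q_j-q_i)+(\varepsilon_{ij}-\ii\omega\tau_{ij})q_i\big].
\]
Define $U$ and $\cE$ with $\hat T$ in place of $T$. We have $|\varepsilon_{ij}|\le\omega\tau_{ij}$ and $|\varepsilon_{ij}-\ii\omega\tau_{ij}|\le\omega^2\tau_{ij}^2/2$, so Cauchy--Schwarz gives
\[
|\eta_i|\le\omega\Big(\bar\tau\theta_i\sum_jc_{ij}|q_i-q_j|^2\Big)^{1/2}+\tfrac12\omega^2\bar\tau\theta_i|q_i|.
\]
Since $\sum_{i,j}c_{ij}|q_i-q_j|^2=2Q$,
\[
|\hat T^{-1/2}\eta|\le\omega\sqrt{2\bar\tau Q}+\tfrac12\omega\bar\tau\sqrt U\lesssim\sqrt{\omega\cE}.
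\]

The right side of~\eqref{eq:zeta} acquires the extra term $\ii\omega\eta^*q$. Its modulus is at most $\sqrt U\,|\hat T^{-1/2}\eta|\lesssim\sqrt\omega\,\cE$. The derivation of~\eqref{eq:low} thus gives $\cE\lesssim|\zeta|+\sqrt\omega\,\cE$. Hence $\cE\lesssim|\zeta|$ for $\omega\le\Omega'$, where $\Omega'\in(0,\Omega]$ depends only on the listed constants.

In Step~3, $r^*x$ acquires the extra term $p_1^*\eta$, and $|p_1^*\eta|\lesssim|r|\sqrt{\cE}$. So~\eqref{eq:dual} remains true. The argument for~\eqref{eq:lowint} now gives $\int_0^{\Omega'}|Hr|^2d\omega\lesssim1$ for real unit $r$. By~\eqref{eq:passive}, the integral over $[\Omega',\infty)$ is at most $1/(d^2\Omega')$.

It remains to justify~\eqref{eq:parseval}. By~\eqref{eq:passive}, $sH(s)/(s+\epsilon)$ belongs to $\mathcal H_2$ for $\epsilon>0$. As $\epsilon\to0$, it converges to $H$ pointwise in the right half-plane and, by dominated convergence, in $L^2$ on the imaginary axis. Hence $H\in\mathcal H_2$. \qed

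\end{document}
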